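# Linear Swap Regret Below the Simplex Rate Through Rigid Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anagnostides, Farina, Fishelson, Luo, and Schneider (2026) showed that the hardest convex bodies in $\mathbb R^d$ have linear swap regret $\Theta(d\sqrt T)$, compared with $\tilde\Theta(\sqrt{dT})$ for the simplex. They concluded that the reduction of Gordon, Greenwald, and Marks (ICML '08) is existentially optimal. We ask how *easy* a $d$-dimensional body can be, and whether that reduction is optimal on every body.

We show that a random symmetric polytope generated by $\lceil d\ln d\rceil$ Gaussian points has minimax linear swap regret $\tilde\Theta(\min\{T,d^{1/4}\sqrt T\})$, attained by a deterministic and efficient algorithm. The exponent $1/4$ cannot be improved on any centrally symmetric polytope with quasi-polynomially many vertices or facets. In contrast, the external regret problem to which Gordon, Greenwald, and Marks reduce has value $\Omega(\sqrt{dT})$ on every symmetric body when $T\ge d$. Used as a black box, their reduction can therefore lose a polynomial factor.

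## 1 Introduction

A learner who picks strategies from a convex set $\mathcal P\subset\mathbb R^d$ has small *linear swap regret* if no affine map from $\mathcal P$ to itself would have substantially improved its play. On the simplex this is ordinary swap regret. On other sets it is the notion of regret that leads to linear correlated equilibria (Gordon et al., 2008; Farina and Pipis, 2023; Daskalakis et al., 2025).

The worst case over $\mathcal P$ is understood. Anagnostides et al. (2026) obtained regret $O(d\sqrt T)$ on every convex body, and proved that the product of a cross-polytope and a cube requires this much over long horizons. Since the simplex has rate $\tilde\Theta(\sqrt{dT})$ (Blum and Mansour, 2007; Dagan et al., 2024; Peng and Rubinstein, 2024), the shape of $\mathcal P$ affects the exponent of $d$.

How small can the exponent be? Existing methods all suggest $1/2$. The bound of Anagnostides et al. is proportional to the largest Frobenius norm of an endomorphism, and the identity has norm $\sqrt d$ in all coordinates. The bound of Farina and Perdomo (2026) also carries a factor $\sqrt d$. As we observe in Proposition 2.2, learning the best endomorphism costs $\Omega(\sqrt{dT})$ on *every* symmetric body. To our knowledge, no body was known to admit a smaller exponent over long horizons when all normalized losses are allowed.

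### 1.1 Our results

We show that a random polytope is polynomially easier than the simplex.

**Theorem 1.1.** *Let $d$ be sufficiently large, let $n=\lceil d\ln d\rceil$, and let $\mathcal P=\operatorname{conv}(\pm x_1,\dots,\pm x_n)$ for independent $x_j\sim\mathcal N(0,I_d/d)$. With probability at least $1-e^{-cd}$, the following holds for every horizon $T$. A deterministic algorithm, using $O(n^3)$ elementary operations per round, guarantees*
$$\mathsf{LinearSwapReg}_T\le C\,d^{1/4}(\ln d)^{5/2}\sqrt T$$
*against every sequence of normalized losses.*

In a multilinear game with bounded utilities and such strategy sets, the players thus reach an $\epsilon$-approximate linear correlated equilibrium after $\tilde O(\sqrt d/\epsilon^2)$ rounds.

The matching lower bound does not require the polytope to be random.

**Theorem 1.2.** *Let $\mathcal P$ be a centrally symmetric $d$-dimensional polytope with at most $2n$ vertices or at most $2n$ facets, where $n\ge3$. For every $T$, an oblivious adversary forces every learner to incur*
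$$\mathbb E[\mathsf{LinearSwapReg}_T]\ge c\,\frac{\min\{T,\ d^{1/4}\sqrt T\}}{\ln^7n}.$$

So the optimal exponent is $1/4$ among symmetric polytopes that can be written down explicitly. Among those with $\tilde O(d)$ vertices, the attainable exponents form exactly the interval $[1/4,1/2]$ (Corollary 4.3).

**Technical approach.** The upper bound starts from the classical fact that random polytopes have few operators (Gluskin, 1981; Szarek, 1983, 1986). We use it in the following form. Viewed as a Markov chain on the vertices, every endomorphism is a multiple of the identity plus a matrix whose column maxima sum to $\tilde O(\sqrt d)$.

This class is still expensive to learn if all vertices are played, so our learner controls how many it plays. Each vertex has a *capacity*, which bounds its probability and grows only when the learner profits from moving mass there. A learner who ends up using many vertices has accumulated enough negative regret to pay for them.

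For the lower bound, we use that a symmetric polytope with few vertices almost retracts onto a cross-polytope of dimension about $\sqrt d$. The retraction shrinks every deviation slightly, and we construct an adversary whose advantage survives this.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $B_1^m,B_2^m$ for the $\ell_1$ and $\ell_2$ unit balls. For a matrix, $s_r(\cdot)$ is the $r$th largest singular value, $\|\cdot\|_*$ is the sum of the singular values, and $\operatorname{row}(\cdot)$ is the row space. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Linear swap regret.** Throughout, $\mathcal P=-\mathcal P$ is a convex body in $\mathbb R^d$. The normalized losses are the elements of $\mathcal P^\circ=\{\ell:|\langle\ell,p\rangle|\le1\text{ for all }p\in\mathcal P\}$. In round $t$ the learner picks $p_t\in\mathcal P$ and then sees $\ell_t\in\mathcal P^\circ$. With $\operatorname{End}(\mathcal P)$ the set of affine maps from $\mathcal P$ to itself,
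$$\mathsf{LinearSwapReg}_T=\max_{\phi\in\operatorname{End}(\mathcal P)}\sum_{t=1}^T\langle\ell_t,\,p_t-\phi(p_t)\rangle .$$
This quantity does not depend on the choice of linear coordinates. We use the following form of John's theorem.

**Theorem 2.1** (John, 1948). *For every symmetric convex body $K\subset\mathbb R^d$ there are an invertible matrix $V$ with $VK\subseteq B_2^d$ and a symmetrically distributed random point $w\in K$ such that $|Vw|=1$ and $\mathbb E[(Vw)(Vw)^\top]=I_d/d$.*

**Reducing to external regret.** Gordon et al. (2008) bound linear swap regret by the regret in the following *endomorphism problem*. A learner picks $\phi_t\in\operatorname{End}(\mathcal P)$, is shown $(\ell_t,p_t)\in\mathcal P^\circ\times\mathcal P$, and pays $\langle\ell_t,\phi_t(p_t)\rangle$. It competes with the best fixed endomorphism.

**Proposition 2.2.** *For every symmetric convex body in $\mathbb R^d$ and every $T\ge d$, the minimax regret of the endomorphism problem is at least $\frac12\sqrt{dT}$.*

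By Theorem 1.1, this value can exceed the minimax linear swap regret by a factor $\tilde\Omega(d^{1/4})$. The proposition does not rule out learners that play fixed points, and ours is one. It shows that the analysis must use the fact that $p_t$ is the learner's own choice.

## 3 Linear swap regret on random polytopes

This section establishes Theorem 1.1. Proofs not given in the main body appear in Appendix B.

### 3.1 Reducing linear swap regret to structured swaps

Consider $N$ actions, plays $\pi_t\in\Delta^N$, and losses $f_t\in[-1,1]^N$. For a row-stochastic matrix $Q$, let
$$\mathsf{Reg}_T(Q)=\sum_{t=1}^T\sum_{i,j}\pi_{t,i}Q_{ij}(f_{t,i}-f_{t,j}),\qquad 
\nu(Q)=\min_{\lambda\in[0,1]}\sum_j\max_i|Q_{ij}-\lambda\delta_{ij}| .$$

Now let $\mathcal P=XB_1^n$ for a matrix $X\in\mathbb R^{d\times n}$. We take the action set $\mathcal V=\{0,\pm e_1,\dots,\pm e_n\}$, so $N=2n+1$. Action $v$ receives loss $f_{t,v}=\langle\ell_t,Xv\rangle$, and we play $p_t=\sum_v\pi_{t,v}Xv$.

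**Definition 3.1.** A *lift* of $\phi\in\operatorname{End}(\mathcal P)$ is a family $(z_v)_{v\in\mathcal V}$ in $B_1^n$ with $Xz_v=\phi(Xv)$. The matrix $X$ is *$\kappa$-rigid* if every lift of every endomorphism satisfies, for some $\lambda\in[-1,1]$,
$$\sum_{j=1}^n\max_{v\in\mathcal V}|z_v(j)-\lambda v(j)|\le\kappa .$$

**Lemma 3.2.** *If $X$ is $\kappa$-rigid, then $\mathsf{LinearSwapReg}_T\le2\max\{\mathsf{Reg}_T(Q):\nu(Q)\le\kappa+1\}$.*

### 3.2 Learning with capacities

**Algorithm description and analysis.** Algorithm 1 maintains transition rates $q_{ij}$ and a capacity $b_j$ for each action. Rates into $j$ are clipped at $b_j$, and the clipping is what raises $b_j$.

> **Algorithm 1: Swap regret minimization with capacities**
>
> **Input:** $N\ge2$ and $\Lambda\ge4$. Set $\Gamma=4\Lambda\ln N$ and $q_{ij}=b_j=1/N$.
>
> In each round:
>
> 1. Set $\sigma_i=\Lambda\min\{1,b_i\}$.
> 2. **Play** $\pi\in\Delta^N$ with $\pi_j\sum_kq_{jk}=\sum_i\pi_iq_{ij}$ for all $j$, and **observe** $f$.
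> 3. Set $r_{ij}=\pi_i(f_i-f_j)$ and $\tilde q_{ij}=q_{ij}(1+r_{ij}/\sigma_i)$.
> 4. Set $\hat q_{ij}=\min\{b_j,e^{\theta_i}\tilde q_{ij}\}$, where $\theta_i\ge0$ is the least value for which $\sum_j\hat q_{ij}\ge1$.
> 5. Set $\mu_{ij}=\ln(e^{\theta_i}\tilde q_{ij}/\hat q_{ij})$, $\ y_j=\Gamma^{-1}\sum_i\sigma_i\mu_{ij}$, and $b_j'=b_j(1+y_j)$.
> 6. Set $\sigma'_i=\Lambda\min\{1,b_i'\}$ and $q'_{ij}=\frac{\sigma_i}{\sigma_i'}\hat q_{ij}+\big(1-\frac{\sigma_i}{\sigma_i'}\big)\frac1N$. Continue with $(q',b')$.

Step 2 computes the stationary distribution of a continuous-time Markov chain, and Step 4 requires sorting each row. A round therefore takes $O(N^3)$ operations.

**Lemma 3.3.** *Algorithm 1 is well defined. In every round, $0<q_{ij}\le b_j$, $\ \sum_jq_{ij}\ge1$, $\ \pi_i\le\sigma_i/\Lambda$, and $0\le y_j\le1$.*

The cost of learning row $i$ scales with $\sigma_i$, and hence with the capacity of $i$. Raising that capacity contributes a negative term of the same order. After cancellation, the bound depends on $N$ only logarithmically.

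**Proposition 3.4.** *For every loss sequence and every row-stochastic $Q$, Algorithm 1 guarantees*
$$\mathsf{Reg}_T(Q)\le\frac{4T}\Lambda+32\Lambda\,(\nu(Q)+1)\ln^2N .$$

Choose $\Lambda=\max\{4,\sqrt{T/(\kappa+2)}/\ln N\}$, and use the trivial bound $\mathsf{Reg}_T(Q)\le 2T$ when $\Lambda=4$. Lemma 3.2 then gives the following.

**Corollary 3.5.** *If $X$ is $\kappa$-rigid, Algorithm 1 guarantees $\mathsf{LinearSwapReg}_T\le72\sqrt{(\kappa+2)T}\,\ln(2n+1)$ on $XB_1^n$.*

### 3.3 Rigidity of random polytopes

Let $X=[x_1,\dots,x_n]$ be as in Theorem 1.1, and put $L=\ln d$. With probability at least $1-e^{-cd}$:

- **(G1)** $|x_j|\le2$ for all $j$.
- **(G2)** All $d$ singular values of $X$ lie in $[\frac12\sqrt{n/d},\,2\sqrt{n/d}]$.
- **(G3)** Every $z\in\ker X$ satisfies $|z|\le C\sqrt{L/d}\,\|z\|_1$.

The first two are standard Gaussian estimates (Davidson and Szarek, 2001). The third is the theorem of Garnaev and Gluskin (1984) on random sections of $B_1^n$.

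Call $R\in\mathbb R^{r\times d}$ *admissible* if $|Rx_j|\le1$ for all $j$. The first lemma says that an endomorphism cannot move an admissible system of functionals far from its own span.

**Lemma 3.6.** *There is an absolute constant $K$ such that, with $\tau_r=K\sqrt{dL}/r$, the following holds with probability at least $1-e^{-cd}$.*

- **(G4)** *For every $1\le r\le d$, every admissible $R\in\mathbb R^{r\times d}$, and every matrix $M$ with $M\mathcal P\subseteq\mathcal P$, some unit vector $a\in\mathbb R^r$ satisfies $\operatorname{dist}(M^\top R^\top a,\operatorname{row}R)<\tau_r$.*

The remaining steps are deterministic.

**Lemma 3.7.** *Under (G1)–(G4), every matrix $M$ with $M\mathcal P\subseteq\mathcal P$ can be written as $M=\lambda I_d+XF$, where $|\lambda|\le6$ and the rows of $F\in\mathbb R^{n\times d}$ satisfy $\sum_j|F_j|\le C\sqrt d\,L^{3/2}$.*

This decomposition need not give a lift, because the columns of $\lambda I_n+FX$ may lie outside $B_1^n$. Property (G3) shows that all lifts are close to it.

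**Lemma 3.8.** *Under (G1)–(G4), $X$ is $C\sqrt d\,L^3$-rigid.*

Theorem 1.1 follows from Lemmas 3.6 and 3.8 and Corollary 3.5.

## 4 A matching lower bound for symmetric polytopes

We turn to Theorem 1.2. For polytopes with few facets, external regret is already large. The main case is that of few vertices.

**The setup.** We say that $B_1^m$ is a *$\rho$-retract* of $\mathcal P$ if there are linear maps $F$ and $Y$ with
$$F\mathcal P\subseteq B_1^m,\qquad YB_1^m\subseteq\mathcal P,\qquad FY=\rho I_m .$$
An adversary for $B_1^m$ can then be run against the points $Fp_t$. A deviation $\psi$ on $B_1^m$ induces the deviation $Y\circ\psi\circ F$ on $\mathcal P$, which collects a $\rho$ fraction of the payoff of $\psi$.

**Finding a cross-polytope.** The next lemma is the dual form of a known theorem on subspaces of $\ell_\infty^n$ (Bourgain, 1985; Schechtman and Tomczak-Jaegermann, 2018). We include a proof because we need explicit dependence on $\epsilon$.

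**Lemma 4.1.** *Let $\mathcal P\subset\mathbb R^d$ have at most $2n$ vertices, where $n\ge3$, and let $0<\epsilon<1/8$. If $1\le m\le c\,\epsilon^2\sqrt d/\ln^2n$, then $B_1^m$ is a $(1-8\epsilon)$-retract of $\mathcal P$.*

**Forcing regret with shrunken deviations.** Like Anagnostides et al. (2026), we force the learner to visit many vertices and then exploit random noise. Their forcing argument uses a separate deviation for each vertex, and here each such deviation would lose a $1-\rho$ fraction of the entire payoff. We instead force all vertices at once, using a tree with randomly skipped subtrees in the manner of Dagan et al. (2024) and Peng and Rubinstein (2024). The payoffs of the tree are scaled down to the level of the accumulated noise.

**Lemma 4.2.** *There is an absolute constant $c_1\in(0,1)$ with the following property. If $m\ge6$ and $B_1^m$ is a $\rho$-retract of $\mathcal P$ with $1-c_1/\ln^3m\le\rho\le1$, then for every $T\ge2$ an oblivious adversary forces*
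$$\mathbb E[\mathsf{LinearSwapReg}_T]\ge c\,\min\{T,\sqrt{mT}\}/\ln^3m .$$

Taking $\epsilon$ of order $\ln^{-3}n$ and $m$ of order $\sqrt d/\ln^8n$ yields Theorem 1.2. The same tools give all intermediate rates.

**Corollary 4.3.** *For large $d$ and every integer $k\in[\sqrt d,d/2]$, some symmetric $d$-dimensional polytope with $O(d\ln d)$ vertices has minimax linear swap regret $\tilde\Theta(\min\{T,\sqrt{kT}\})$.*

No exponent above $1/2$ occurs with $\tilde O(d)$ vertices, since one can run the algorithm of Blum and Mansour (2007) on the vertex set.

## 5 Conclusions and future research

We determined the smallest linear swap regret of an explicitly described symmetric polytope, up to logarithmic factors. It is $d^{1/4}\sqrt T$, it is attained by a random polytope, and it lies polynomially below the cost of learning the best endomorphism.

Our lower bound does not cover asymmetric polytopes or general convex bodies, and we do not know whether these can be easier still. Extending our method to all symmetric bodies would require well-complemented subspaces of polynomial dimension, much more than is provided by Szarek and Tomczak-Jaegermann (2009). It would also be interesting to find a geometric quantity that characterizes the minimax rate of each body. By Theorem 1.1 and Proposition 2.2, the online complexity of $\operatorname{End}(\mathcal P)$ does not.

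## A Further related work

The closest precursors of Proposition 3.4 are the comparator-adaptive bounds of Lu et al. (2025) and Hait et al. (2025). Their sparsity measure counts the rows of $Q$ that differ from the identity or from a common row. It is of order $n$ even for a generic rank-one endomorphism of our polytope. Dagan et al. (2024) and Peng and Rubinstein (2024) avoid polynomial dependence on the dimension, but need a number of rounds exponential in $1/\epsilon$. Pollatos and Marchesi (2026) improve the dependence on $T$ in self-play, whereas our losses are adversarial.

Algorithm 1 combines the Prod update (Cesa-Bianchi et al., 2007), capping (Warmuth and Kuzmin, 2008), and stabilization for changing learning rates (Fang et al., 2020). The use of a monotone parameter to create negative regret appears, in another form, in Agarwal et al. (2017).

The volumetric argument in Lemma 3.6 and the first step of Lemma 3.7 follow the method of Gluskin (1981) and Szarek (1983, 1986). Mankiewicz and Tomczak-Jaegermann (2003) develop that method for general random quotients.

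## B Omitted proofs

We repeatedly use the following consequence of Hölder's inequality:
$$\mathbb E|S|\ge(\mathbb E|S|^2)^{3/2}/(\mathbb E|S|^4)^{1/2}.\tag{1}$$

**Proof of Proposition 2.2.** Apply Theorem 2.1 to $\mathcal P$ and to $\mathcal P^\circ$, obtaining $(V,p)$ and $(W,\ell)$. Let all $p_t$ and $\ell_t$ be independent copies of $p$ and $\ell$. Every learner has expected loss $0$.

By polarity, $W^\top B_2^d\subseteq\mathcal P$. Hence $W^\top OV\in\operatorname{End}(\mathcal P)$ for every orthogonal $O$. The best such map has loss $-\|Z\|_*$, where $Z=\sum_t(W\ell_t)(Vp_t)^\top$.

We have $\mathbb E\|Z\|_F^2=T$. In the fourth moment only paired indices contribute, so
$$\mathbb E\operatorname{tr}\big((ZZ^\top)^2\big)=T+T(T-1)\Big(\frac2d+\frac1{d^2}\Big)\le\frac{4T^2}d .$$
Applying (1) to a uniformly random singular value of $Z$ gives $\mathbb E\|Z\|_*\ge\frac12\sqrt{dT}$. ∎

**Proof of Lemma 3.2.** Fix $\phi$, a lift $(z_v)$, and the corresponding $\lambda$. Put $z_v'=(z_v+v)/2$ and $\lambda'=(1+\lambda)/2\in[0,1]$. Define
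$$Q_{vw}=\langle z'_v,w\rangle_+\quad(w\ne0),\qquad Q_{v0}=1-\|z_v'\|_1 .$$
Then $Q$ is row-stochastic and $\sum_wQ_{vw}w=z'_v$. Since $\phi$ is affine, $\mathsf{Reg}_T(Q)=\frac12\sum_t\langle\ell_t,p_t-\phi(p_t)\rangle$.

For $w=\pm e_j$ we have $\lambda'\delta_{vw}=\langle\lambda'v,w\rangle_+$, and so $|Q_{vw}-\lambda'\delta_{vw}|\le\frac12|z_v(j)-\lambda v(j)|$. These $2n$ columns contribute at most $\kappa$ to $\nu(Q)$. The column $w=0$ contributes at most $1$. ∎

**Proof of Lemma 3.3.** The first two properties hold initially. Suppose they hold at the start of a round. Then
$$\pi_j\le\pi_j\sum_kq_{jk}=\sum_i\pi_iq_{ij}\le b_j ,$$
which gives the third. Thus $|r_{ij}|/\sigma_i\le\eta_i:=2\pi_i/\sigma_i\le1/2$.

The value $\theta=-\ln(1-\eta_i)$ satisfies $\min\{b_j,e^\theta\tilde q_{ij}\}\ge q_{ij}$ for all $j$. So $\theta_i$ exists and is at most $2\eta_i$. Since $q_{ij}\le b_j$, we get $0\le\mu_{ij}\le\theta_i+\ln(1+\eta_i)\le3\eta_i$. Hence $\sum_i\sigma_i\mu_{ij}\le6\le\Gamma$, which gives the fourth property.

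Finally, both $\hat q_i$ and the uniform row satisfy the first two properties, and $b'\ge b$. So $q'$ satisfies them too. ∎

**Proof of Proposition 3.4.** Choose $\lambda\in[0,1-1/N]$ such that the numbers $\omega_j=\max_i|Q_{ij}-\lambda\delta_{ij}|$ sum to at most $\nu(Q)+1$. This is possible because lowering the optimal $\lambda$ by at most $1/N$ costs at most $1$. Put
$$\gamma=1-\lambda,\qquad u_{ij}=(Q_{ij}-\lambda\delta_{ij})_+/\gamma,\qquad c_i=\sum_ju_{ij}.$$
Since $\gamma c_i=\max\{\gamma,1-Q_{ii}\}$,
$$c_i\ge1,\qquad\gamma c_i\le\min\{1,\gamma+\omega_i\},\qquad\gamma u_{ij}\le\omega_j\le1 .\tag{2}$$
Since $r_{ii}=0$, we have $\mathsf{Reg}_T(Q)=\gamma\sum_t\langle u,r_t\rangle$.

Let $D_i(q)=\sum_j\big(u_{ij}\ln(u_{ij}/q_{ij})-u_{ij}+q_{ij}\big)$, a nonnegative convex function of $q$. Write $D_i^0$ for its value at the uniform matrix, and put $H=2\ln N$. By (2) and $\gamma\ge1/N$, we have $D_i^0\le c_i\ln(N/\gamma)\le c_iH$. We follow $\sum_i\sigma_iD_i(q)$ through one round.

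*Step 3.* Stationarity of $\pi$ gives $\langle q,r\rangle=0$. Also $r_{ij}^2/\sigma_i\le4\pi_i/\Lambda$ by Lemma 3.3. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\sum_i\sigma_i\big(D_i(\tilde q)-D_i(q)\big)\le\langle q-u,r\rangle+\frac4\Lambda\sum_ic_i\pi_i\le-\langle u,r\rangle+\frac4{\gamma\Lambda}.$$

*Step 4.* We have $\hat q_{ij}-\tilde q_{ij}=\hat q_{ij}(1-e^{\mu_{ij}-\theta_i})\le\hat q_{ij}(\theta_i-\mu_{ij})$. Therefore
$$D_i(\hat q)-D_i(\tilde q)\le\sum_j(u_{ij}-\hat q_{ij})(\mu_{ij}-\theta_i).$$
If $\theta_i>0$, then $\sum_j\hat q_{ij}=1\le c_i$, so the terms involving $\theta_i$ have a nonpositive sum. If $\mu_{ij}>0$, then $\hat q_{ij}=b_j$. Hence
$$\sum_i\sigma_i\big(D_i(\hat q)-D_i(\tilde q)\big)\le\Gamma\sum_jy_j(\omega_j/\gamma-b_j).$$

*Step 6.* By convexity, $\sigma_i'D_i(q')\le\sigma_iD_i(\hat q)+(\sigma_i'-\sigma_i)D_i^0$.

Let $B_j$ be the final capacity of $j$. Step 5 gives $\sum_ty_{t,j}b_{t,j}=B_j-1/N$. It also gives $\sum_ty_{t,j}\le2\ln(NB_j)$, because $y\le2\ln(1+y)$ on $[0,1]$. Sum the three estimates over all rounds, drop the final nonnegative potential, and multiply by $\gamma$:
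$$\mathsf{Reg}_T(Q)\le\frac{4T}\Lambda+\Lambda H\sum_i\min\{1,B_i\}\,\gamma c_i+\Gamma\sum_j\big(2\omega_j\ln(NB_j)-\gamma B_j\big)+\Gamma .$$
By (2), $\min\{1,B_i\}\gamma c_i\le\gamma B_i+\omega_i$. Since $\Lambda H=\Gamma/2$,
$$\mathsf{Reg}_T(Q)\le\frac{4T}\Lambda+\Gamma+\Gamma\sum_j\Big(\frac{\omega_j}2+2\omega_j\ln(NB_j)-\frac{\gamma B_j}2\Big).$$
Finally, $\ln(NB_j)=\ln(4N/\gamma)+\ln(\gamma B_j/4)\le H+0.4+\gamma B_j/4$. As $\omega_j\le1$, the $j$th summand is at most $(2H+1.3)\omega_j$. The total is thus at most $4T/\Lambda+4\Gamma H(\nu(Q)+1)$, which is the claimed bound. ∎

We continue with Section 3.3. Under (G2), every admissible $R$ satisfies $\frac n{4d}\|R\|_F^2\le\|RX\|_F^2\le n$, and so
$$\|R\|_F\le2\sqrt d.\tag{3}$$
Moreover, if $R$ is admissible and $M\mathcal P\subseteq\mathcal P$, then $RM$ is admissible.

**Proof of Lemma 3.6.** Fix $r$. Let $\mathcal B$ be the set of pairs $(R,S)$ of $r\times d$ matrices, each of Frobenius norm at most $2\sqrt d$, such that $\operatorname{dist}(S^\top a,\operatorname{row}R)\ge\tau_r|a|$ for all $a$. This set does not depend on $X$. Choose a $(1/d)$-net $\mathcal B'\subseteq\mathcal B$ in Frobenius norm, of size at most $(Cd^{3/2})^{2rd}\le d^{4rd}\le e^{4rn}$.

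Suppose (G1) and (G2) hold, and (G4) fails for $R$ and $M$. Then $(R,RM)\in\mathcal B$ by (3). A nearest net point $(R',S')$ satisfies
$$|R'x_i|\le2\quad\text{and}\quad S'x_i\in\mathcal K:=R'\mathcal P+\tfrac4dB_2^r\qquad\text{for all }i.\tag{4}$$

We bound the probability of (4) for a fixed $(R',S')\in\mathcal B'$. Condition on the projections of all the $x_j$ onto $\operatorname{row}R'$. These determine $\mathcal K$ and the first condition in (4), which we may assume holds. Let $h_{\mathcal K}$ be the support function of $\mathcal K$, and let $g$ be standard Gaussian in $\mathbb R^r$. Urysohn's inequality gives
$$\operatorname{vol}(\mathcal K)^{1/r}\le\operatorname{vol}(B_2^r)^{1/r}\,\frac{\mathbb E\,h_{\mathcal K}(g)}{\mathbb E|g|}\le\frac{C\sqrt L}r .$$
Conditionally, the vectors $S'x_i$ are independent Gaussians with covariance at least $(\tau_r^2/d)I_r$. Their densities are therefore at most $(\sqrt d/\tau_r)^r$, and (4) has probability at most $(C/K)^{rn}$.

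Choose $K$ so that $C/K\le e^{-5}$. A union bound over the nets and over $r$ gives total probability at most $\sum_{r\ge1}e^{-rn}\le2e^{-n}$. ∎

**Proof of Lemma 3.7.** Put $A=M^\top$, $r_0=\lfloor d/10\rfloor$, and $\theta=2\tau_{r_0}\le C\sqrt{L/d}$.

*Finding the scalar.* Greedily choose unit vectors $\xi_1,\xi_2,\dots$ such that $\operatorname{dist}(A\xi_l,\mathbb R\xi_l)\ge\theta$ and the planes $\operatorname{span}(\xi_l,A\xi_l)$ are mutually orthogonal. If we obtained $r_0$ of them, the matrix with rows $\xi_l/2$ would be admissible by (G1) and would violate (G4). So the process stops earlier.

Each chosen vector imposes four linear conditions on its successors. Hence there is a subspace $E$ of dimension at least $0.6d$ in which every unit vector satisfies $\operatorname{dist}(A\xi,\mathbb R\xi)\le\theta$.

In particular, the symmetric form $\frac12(\langle A\xi,\xi'\rangle+\langle A\xi',\xi\rangle)$ is at most $\theta$ in absolute value on orthonormal pairs in $E$. Apply this to the normalized sum and difference of its two extreme eigenvectors. It follows that its eigenvalues on $E$ lie within $\theta$ of some $\lambda$. With $M_0=M-\lambda I_d$, we obtain
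$$|M_0^\top\xi|\le2\theta|\xi|\qquad\text{for all }\xi\in E.\tag{5}$$
Since $M/2$ is admissible, (3) gives $\|M\|_F\le4\sqrt d$. Thus $|\lambda|\le4/\sqrt{0.6}+2\theta\le6$ for large $d$.

*Bounding singular values.* Let $H\in\mathbb R^{d\times d}$ be admissible, let $1\le r\le r_0$, and put $s=s_{2r}(HM_0)$ and $\beta=2\sqrt{d/r}$. The inequality $|M_0^\top H^\top a|\ge s|a|$ holds on a subspace of dimension $2r$. By (3), the inequality $|H^\top a|\le\beta|a|$ holds on a subspace of codimension $r$. Restricting $H^\top$ to an $r$-dimensional subspace of the intersection gives an admissible $R_1\in\mathbb R^{r\times d}$ with
$$|M_0^\top R_1^\top a|\ge s|a|\quad\text{and}\quad|R_1^\top a|\le\beta|a|\qquad\text{for all }a\in\mathbb R^r.$$

Let $E'$ consist of the vectors in $E$ orthogonal to both $\operatorname{row}R_1$ and $\operatorname{row}(R_1M_0)$. Then $\dim E'\ge0.4d$. Take a random $r$-dimensional subspace of $E'$. By concentration on the sphere and a union bound, with positive probability every $x_j$ has projection of length at most $C\sqrt{(r+L)/d}$ onto it. Fix such a subspace, and let the rows of $R_2$ be $\beta$ times an orthonormal basis of it. Then $R=(R_1+R_2)/D$ is admissible for $D=C\sqrt{1+L/r}$.

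Let $a$ be a unit vector, let $b\in\mathbb R^r$ be arbitrary, and put $w=M_0^\top R_1^\top a$. By orthogonality,
$$|w-(R_1+R_2)^\top b|^2=|w-R_1^\top b|^2+\beta^2|b|^2\ge|w-R_1^\top b|^2+|R_1^\top b|^2\ge s^2/2 .$$
By (5), $|M_0^\top R_2^\top a|\le2\theta\beta$. Since $\lambda R^\top a\in\operatorname{row}R$, we conclude that
$$\operatorname{dist}(M^\top R^\top a,\operatorname{row}R)\ge(s/\sqrt2-2\theta\beta)/D$$
for every unit $a$. Now (G4) and $\theta\beta\le C\sqrt{dL}/r$ give
$$s_{2r}(HM_0)\le\frac{C\sqrt{dL}}r\sqrt{1+L/r}.$$
Also $s_1(HM_0)\le\|HM\|_F+6\|H\|_F\le14\sqrt d$. Summing the singular values,
$$\|HM_0\|_*\le s_1+2\sum_{r\le r_0}s_{2r}+d\,s_{2r_0}\le C\sqrt d\,L^{3/2}.$$

*Duality.* The function $B\mapsto\min\{\sum_j|F_j|:XF=B\}$ is the norm on $d\times d$ matrices with unit ball $\operatorname{conv}\{x_jw^\top:j\le n,\ |w|\le1\}$. Under the pairing $\operatorname{tr}(HB)$, its dual unit ball is exactly the set of admissible $H$. The norm of $M_0$ is therefore at most $\max_H\|HM_0\|_*\le C\sqrt d\,L^{3/2}$. ∎

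**Proof of Lemma 3.8.** Let $(z_v)$ be a lift of $\phi(p)=Mp+\phi(0)$. For $p\in\mathcal P$, we have $Mp=\frac12(\phi(p)-\phi(-p))\in\mathcal P$. So Lemma 3.7 provides $\lambda$ and $F$. By (G2), the rows of $Y=FX$ satisfy
$$\sum_j|Y_j|\le C\sqrt n\,L^{3/2}.$$

The vectors $\zeta_v=z_v-\lambda v-Yv-z_0$ lie in $\ker X$, and $\|\zeta_v\|_1\le8+\|Yv\|_1$. Minkowski's inequality gives $\sum_v\|Yv\|_1^2\le2(\sum_j|Y_j|)^2$. By (G3),
$$\sum_v|\zeta_v|^2\le\frac{CL}d\cdot nL^3\le CL^5 .$$
Using Cauchy–Schwarz for the last term below,
$$\sum_j\max_v|z_v(j)-\lambda v(j)|\le\|z_0\|_1+\sum_j|Y_j|+\Big(n\sum_v|\zeta_v|^2\Big)^{1/2}\le C\sqrt d\,L^3 .$$
Since $|z_v(j)|\le1$, clipping $\lambda$ to $[-1,1]$ does not increase the left side. ∎

It remains to prove the results of Section 4.

**Proof of Lemma 4.1.** Choose coordinates in which Theorem 2.1 holds for $\mathcal P$ with $V=I_d$. Put
$$s=\lceil\ln(4n)\rceil,\qquad k=\lfloor\epsilon\sqrt d\rfloor,\qquad\theta=\epsilon/s.$$
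If $c$ is small, the hypothesis on $m$ implies $\epsilon\sqrt d\ge3s^2$ and $\lfloor k/s\rfloor\ge m\lceil3\epsilon^{-1}\ln s\rceil$.

Draw independent copies $w_1,\dots,w_k$ of $w$. For a fixed vertex $x$, the variables $a_l=|\langle w_l,x\rangle|$ satisfy $\mathbb Ea_l^2\le1/d$. The probability that at least $s$ of them exceed $\theta$ is at most $(k/(\theta^2d))^s\le3^{-s}$.

Let $S$ be the sum of those $a_l$ that are at most $\theta$. Since $e^y\le1+2y$ on $[0,1]$, we have $\mathbb Ee^{S/\theta}\le\exp(2k/(\theta\sqrt d))\le e^{2s}$. Hence $\Pr(S>3\epsilon)\le e^{-s}$. By a union bound over the at most $n$ pairs of opposite vertices, we can fix $w_1,\dots,w_k$ so that neither bad event occurs at any vertex.

For $I\subseteq[k]$, define $A(I)=\max_{p\in\mathcal P}\sum_{l\in I}|\langle w_l,p\rangle|$. The maximum is attained at a vertex, so
$$A(J)\le3\epsilon+\max\{A(I):I\subseteq J,\ |I|\le s\}\qquad\text{for all }J\subseteq[k].\tag{6}$$

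Repeatedly remove from $[k]$ a block of $s$ remaining indices that maximizes $A$. The values of the blocks are nonincreasing and lie in $[1,s]$. Group the blocks into consecutive windows of $m$ blocks each. There are at least $3\epsilon^{-1}\ln s$ windows, so in one of them the first value $A_0$ is at most $1+\epsilon$ times the last. Call its blocks $I_1,\dots,I_m$. By (6) and the greedy choice, their union has value at most $(1+3\epsilon)A_0$.

Let $y_j\in\mathcal P$ attain $A(I_j)$. Define $Y_0e_j=y_j$ and
$$(Fp)_j=\frac1{(1+3\epsilon)A_0}\sum_{l\in I_j}\operatorname{sign}(\langle w_l,y_j\rangle)\,\langle w_l,p\rangle .$$
Then $F\mathcal P\subseteq B_1^m$ and $(Fy_j)_j\ge1-4\epsilon$. It follows that $\|FY_0-I_m\|_{1\to1}\le8\epsilon$. So $(1-8\epsilon)(FY_0)^{-1}$ maps $B_1^m$ into itself, and $Y=(1-8\epsilon)Y_0(FY_0)^{-1}$ has the required properties. ∎

**Proof of Lemma 4.2.** Let $2^h$ be the largest power of two not exceeding $\min\{T,m/3\}$, so $h\ge1$. Put
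$$B=\lfloor T/2^h\rfloor,\qquad T_0=2^hB,\qquad\alpha=\frac1{4\sqrt B},\qquad\alpha_l=\alpha(1+l/h).$$

*The adversary.* Take a complete binary tree of depth $h$. Assign one coordinate of $\mathbb R^m$ to each internal node and two to each leaf. Assign $B$ consecutive rounds to each leaf, from left to right.

Each internal node is independently *cut* with probability $1/(2h)$, which kills all leaves under its right child. The rounds of the remaining leaves are *live*. Each leaf survives with probability at least $1/2$.

In a live round of leaf $u$, the gain vector $g_t\in[-1,1]^m$ equals $\alpha_l$ on the ancestor of $u$ at depth $l<h$. On the two coordinates of $u$ it equals $2\alpha+\xi_t/2$ and $2\alpha-\xi_t/2$, where $\xi_t$ is a fresh uniform sign. Its other coordinates are zero. In all other rounds, $g_t=0$. The adversary plays $\ell_t=-F^\top g_t\in\mathcal P^\circ$.

Write $x_t=Fp_t\in B_1^m$, and define
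$$G=\sum_t\langle g_t,x_t\rangle,\qquad G^*=\max_{\psi\in\operatorname{End}(B_1^m)}\sum_t\langle g_t,\psi(x_t)\rangle,\qquad\Delta=\mathbb E[G^*-G].$$
The signs contribute zero to $\mathbb EG$, so $\mathbb EG\le2\alpha T_0$. The deviations $Y\circ\psi\circ F$ therefore give
$$\mathbb E[\mathsf{LinearSwapReg}_T]\ge\mathbb E[\rho G^*-G]\ge\rho\Delta-\tfrac12(1-\rho)2^h\sqrt B.\tag{7}$$
We will show that $\Delta\ge c\,2^h\sqrt B/h^3$.

*Decomposing the regret.* A linear map preserves $B_1^m$ whenever its columns lie in $B_1^m$. We may thus choose the image of each coordinate separately.

For an internal node $v$ at depth $l$, let $a_v$ and $b_v$ be the sums of $x_{t,v}$ over the live rounds under its left and right child. We may keep $e_v$, or send it with either sign to either child. For a leaf child we use the average of its two basis vectors. The best of these options gains
$$R_v=\max\{\alpha_l(a_v+b_v),\ \alpha_{l+1}|a_v|,\ \alpha_{l+1}|b_v|\}-\alpha_l(a_v+b_v)\ge0 .$$

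In a live round of leaf $u$, let $y_t\in[-1,1]$ be the sum of the two coordinates of $x_t$ belonging to $u$. In other rounds let $y_t=0$. Put $S_u=\sum_ty_t\xi_t$, summing over the rounds of $u$. Sending both coordinates of $u$ to the better of the two gains $\frac12\mathbb E|S_u|$ in expectation. Hence
$$\Delta\ge\sum_v\mathbb ER_v+\frac12\sum_u\mathbb E|S_u|.\tag{8}$$

*Mass on internal nodes is costly.* Whether $v$ is cut affects only the gains under its right child, so this event is independent of $a_v$. If $v$ is cut, then $b_v=0$ and $R_v\ge\alpha|a_v|/h$. Thus $\alpha\mathbb E|a_v|\le2h^2\,\mathbb ER_v$. In all cases, $R_v\ge\alpha|b_v|/h-2\alpha|a_v|$. Together these give
$$\alpha\,\mathbb E\big[|a_v|+|b_v|\big]\le(2h^2+h+4h^3)\,\mathbb ER_v\le7h^3\,\mathbb ER_v .$$

*Mass on leaves is costly.* The constant deviation to the root earns at least $\alpha T_0/2$ in expectation. Using the last display and (8),
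$$\frac{\alpha T_0}2-\Delta\le\mathbb EG\le14h^3\Delta+2\alpha\sum_t\mathbb E|y_t| .$$
If $\Delta\ge\alpha T_0/(60h^3)$, we have the desired bound on $\Delta$. Otherwise $\sum_t\mathbb E|y_t|\ge T_0/8$, and so
$$\sum_u\mathbb ES_u^2=\sum_t\mathbb Ey_t^2\ge T_0/64 .$$
Each $S_u$ is a sum of $B$ conditionally symmetric increments bounded by $1$. The $i$th increment raises the fourth moment by at most $6(i-1)+1$, so $\mathbb ES_u^4\le3B^2$. Applying (1) with a uniformly random leaf gives $\sum_u\mathbb E|S_u|\ge c\,2^h\sqrt B$. By (8), the desired bound on $\Delta$ holds in this case too.

Since $h\le\log_2m$, a sufficiently small $c_1$ makes the right side of (7) at least $c\,2^h\sqrt B/h^3$. Finally, $2^h\sqrt B\ge\sqrt{2^hT/2}\ge c\min\{T,\sqrt{mT}\}$. ∎

**Proof of Theorem 1.2.** Suppose first that $\mathcal P$ has at most $2n$ vertices. Put $\epsilon=c_1/(8\ln^3n)$ and $m=\lfloor c\,\epsilon^2\sqrt d/\ln^2n\rfloor$, with $c$ as in Lemma 4.1. Note that $m\le d\le n$. If $m\ge6$ and $T\ge2$, Lemmas 4.1 and 4.2 give the claim. Otherwise the claimed bound is at most a small constant times $\sqrt T$. It then follows by multiplying a fixed boundary point of $\mathcal P^\circ$ by independent signs.

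Now suppose that $\mathcal P$ has at most $2n$ facets, so that $\mathcal P^\circ=\operatorname{conv}(\pm a_1,\dots,\pm a_n)$. Choose coordinates in which Theorem 2.1 holds for $\mathcal P^\circ$ with $V=I_d$. Let the $\ell_t$ be independent copies of $w$, and put $S=\sum_t\ell_t$. The expected regret against constant deviations is $\mathbb E\|S\|$, where $\|\cdot\|$ is the norm with unit ball $\mathcal P^\circ$.

We have $|S|^2\le\|S\|\max_j|\langle a_j,S\rangle|$. Since $\mathbb E|S|^2=T$ and $\mathbb E|S|^4\le3T^2$, inequality (1) gives $\mathbb E|S|\ge\sqrt{T/3}$. Bernstein's inequality gives $\mathbb E\max_j|\langle a_j,S\rangle|\le C(\sqrt{T\ln n/d}+\ln n)$. By Cauchy–Schwarz,
$$\mathbb E\|S\|\ge\frac{(\mathbb E|S|)^2}{\mathbb E\max_j|\langle a_j,S\rangle|}\ge c\min\Big\{\sqrt{\frac{dT}{\ln n}},\ \frac T{\ln n}\Big\},$$
which implies the claim. ∎

**Proof of Corollary 4.3.** Let $X$ be a $\kappa$-rigid matrix from Lemma 3.8 in dimension $d-k$, so $\kappa=\tilde O(\sqrt d)$. Let $X'$ be block diagonal with blocks $X$ and $I_k$, and put $\mathcal P'=X'B_1^{n+k}$.

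Take any lift for $X'$. Its restriction to the sources $0,\pm e_1,\dots,\pm e_n$ and to the first $n$ coordinates is a lift for $X$. Use the corresponding $\lambda$ in Definition 3.1. The $2k$ other sources add at most $2k$ on the first $n$ coordinates, and the $k$ other coordinates add at most $2k$. So $X'$ is $(\kappa+4k)$-rigid. Corollary 3.5 and the trivial bound $2T$ give the upper bound.

Projection onto the last $k$ coordinates shows that $B_1^k$ is a $1$-retract of $\mathcal P'$. Lemma 4.2 gives the lower bound. ∎
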